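# Characterization and Cost of Replacing Soft Interventions by Hard Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments reveal causal structure either by fixing variables (hard interventions) or by perturbing their mechanisms (soft interventions). With latent confounders, hard interventions separate some causal graphs that no soft intervention can separate. In this paper, we study the opposite direction: how many hard experiments are needed to separate every pair of graphs that $k$ given soft experiments separate? We work with known targets and controlled soft interventions. We show that $\binom k2+1$ hard experiments always suffice, and that exactly this many are needed for almost every soft design once the number of variables is a large enough polynomial in $k$. Without latent variables, $k$ suffice. The lower bound holds for every method of analyzing the hard data, even for generic parameters. We also characterize when a hard design is at least as informative as a soft one, provided each hard-targeted variable shares its targeting pattern with another variable. For equal targets, the criterion forces the minimal nonempty targets to be the circuits of a binary matroid. For unrestricted designs, we prove that the comparison is coNP-hard.

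## 1 Introduction

Observations alone seldom determine how the variables of a system influence one another, so scientists experiment. A hard intervention disconnects its targets from their causes. A soft intervention changes how the targets respond to those causes (Pearl, 2009; Eberhardt and Scheines, 2007). Either kind narrows the candidate causal graphs to an equivalence class. When there are no latent variables and observational data is available, the two kinds give the same class (Hauser and Bühlmann, 2012; Yang et al., 2018).

Latent confounders break this agreement. Kocaoglu et al. (2019) described the equivalence class for soft interventions, and Zhou, Elahi and Kocaoglu (2025) introduced its counterpart for hard ones. In the simulations of Zhou et al., which use two targets of size at most one, the hard classes are smaller on average. They also give two examples in which soft interventions do better, and they leave open the conditions under which hard interventions are more informative.

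Each kind has its own advantage. A hard intervention can cut an inducing path and expose a missing edge. Two soft experiments with targets $J$ and $J'$ act as a contrast on $J\Delta J'$ in the *intact* graph. The corresponding hard experiments give this contrast only after the variables of $J\cap J'$ have been cut from their causes. Thus $k$ soft experiments carry $\binom k2$ contrasts on the intact graph. This suggests a question about cost: *if the hard targets may be chosen freely, how many hard experiments does it take to replace $k$ soft ones?*

The observational distribution and one hard experiment per contrast are enough. One might expect to do much better, because hard experiments can also be compared in pairs and each has its own conditional independences. We show that typically not one experiment can be saved. Our contributions are as follows:

- We construct pairs of graphs that differ in one confounder and that a given hard design cannot separate, by do-calculus constraints or by any other property of its distributions (Theorem 4.2).
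- We characterize when a hard design dominates a soft one, for hard designs in which every targeted variable has a companion lying in the same targets (Theorem 5.1). For equal targets, this leads to binary matroids (Corollary 5.2). For general designs, the question is coNP-hard (Theorem 5.3).
- We express the cost of replacing a soft design with large cells as one plus a Boolean rank (Theorem 6.2). We show that the cost is exactly $\binom k2+1$ for almost all designs with $k$ targets on $n\ge100k^6$ variables (Theorem 6.3).

**Outline of the paper:** Section 2 gives background and related work. Section 3 defines domination and gives a sufficient condition. Section 4 constructs the indistinguishable graphs. Section 5 characterizes domination, and Section 6 determines its cost. Section 7 concludes. All proofs are in Appendix A.

## 2 Background and Related Works

**Causal graphs:** A causal graph $\mathcal D$ is an acyclic directed mixed graph on a set $V$ of $n\ge1$ observed variables. A bidirected edge represents a latent common cause, and may accompany a directed edge.

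An interior occurrence of a node on a walk is a *collider* if both adjacent edges have an arrowhead there. The walk is *open given $C$* if its colliders are in $C$ and its other interior occurrences are outside $C$. Nodes $a,b\notin C$ are m-separated, written $a\perp b\mid C$, if no open walk joins them. This is equivalent to the usual definition by paths. An open walk between distinct nodes can always be shortened so that it visits each endpoint once.

**Ancestral graphs:** Let $\mathrm{An}(S)$ be the set of ancestors of $S$, including $S$. In the maximal ancestral graph (MAG) of $\mathcal D$, nodes $a,b$ are adjacent if and only if $\mathrm{An}(\{a,b\})\setminus\{a,b\}$ does not separate them. The edge marks are determined by the ancestor relation, and the MAG has the same m-separations as $\mathcal D$ (Richardson and Spirtes, 2002, Theorems 4.2 and 4.18).

**Related works:** The closest work is Zhou et al. (2025). Their Appendix E.3 shows that a hard design can lose to the soft design with the same targets, even when observational data is included. Eberhardt and Scheines (2007) compared the numbers of hard and soft experiments needed without latent variables. With latent variables, Kocaoglu et al. (2017) designed hard experiments that recover the whole graph. Addanki et al. (2020) proved a linear lower bound for non-adaptive recovery by using confounders to hide an edge from independence tests. Our construction shares that idea, but must also defeat comparisons between experiments. Xu and Zhang (2025) give lower bounds for directed edges and for confounders of non-adjacent variables. They give none for confounders of adjacent variables, whose detection requires such comparisons. Ansanelli et al. (2024) determine what hard interventions on all subsets reveal, and Hou et al. (2026) study identification from single-variable interventions. To our knowledge, the cost of replacing a given soft design has not been studied.

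**Notations:** A *design* is a nonempty family of *targets* $I\subseteq V$. The target $\emptyset$ denotes observation and counts as an experiment. We use $\mathcal I$ for hard designs and $\mathcal J$ for soft designs, and put
$$\Delta(\mathcal J)=\{J\Delta J':J,J'\in\mathcal J\}\setminus\{V\}.$$
This family contains $\emptyset$. A *cell* of a design is a maximal nonempty set of variables that lie in exactly the same targets. The graph $\mathcal D_{\overline I}$ is obtained by deleting all edges with an arrowhead in $I$. The graph $\mathcal D+F_K$ has an extra node $F$ and edges $F\to x$ for $x\in K$.

## 3 Comparing Hard and Soft Designs under Do-Calculus

We use both families of constraints in their $F$-node form, stated for single nodes. The *hard constraints* of $\mathcal D$ under $\mathcal I$ are the true statements of the following forms (Zhou et al., 2025, Definition 4.1 and Proposition 4.4).

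- **(H1)** For $I\in\mathcal I$: $\;a\perp b\mid (W\cup I)\setminus\{a,b\}$ in $\mathcal D_{\overline I}$.
- **(H2)** For $I,J\in\mathcal I$ and $z\notin I\cup J\cup W$: both $F\perp z\mid W\cup I$ in $\mathcal D_{\overline I}+F_{J\setminus I}$, and $F\perp z\mid W\cup J$ in $\mathcal D_{\overline J}+F_{I\setminus J}$.

We call the two graphs in (H2) *domain $I$* and *domain $J$*. The *soft constraints* under $\mathcal J$ are the true statements of the following forms (Kocaoglu et al., 2019).

- **(S1)** $a\perp b\mid W$ in $\mathcal D$.
- **(S2)** For $K\in\Delta(\mathcal J)$ and $z\notin K\cup W$: $\;F\perp z\mid W$ in $\mathcal D+F_K$.

Both (H2) and (S2) imply that $P(z\mid w)$ is the same in the two experiments. A difference equal to $V$ gives no constraint, which is why we omitted it. As in both papers, the soft experiments are *controlled*: a variable receives the same modified mechanism whenever it is targeted.

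Two graphs are *hard $\mathcal I$-equivalent*, or *soft $\mathcal J$-equivalent*, if they have the same constraints of that kind. Under the faithfulness assumptions of the two papers, this means that their independence and invariance tests give the same answers.

**Definition 3.1 (Domination and cost).** The hard design $\mathcal I$ *dominates* the soft design $\mathcal J$, written $\mathcal I\succeq\mathcal J$, if any two hard $\mathcal I$-equivalent graphs on $V$ are soft $\mathcal J$-equivalent. The *cost* of $\mathcal J$ is
$$h(\mathcal J)=\min\{|\mathcal I|:\mathcal I\succeq\mathcal J\}.$$

**Proposition 3.2.** *If $\emptyset\in\mathcal I$ and every $K\in\Delta(\mathcal J)$ is a union of targets of $\mathcal I$, then $\mathcal I\succeq\mathcal J$. In particular, a soft design with $k$ targets has cost at most $\min\{\binom k2,n\}+1$.*

This condition uses only observational independences and comparisons with the observational distribution. The next section shows how everything else in the hard data can be made uninformative.

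## 4 Masked Confounders

**Definition 4.1 (Probe).** A *probe* consists of a node $y$, a set $B$, and a sequence $U=(u_1,\dots,u_\ell)$ of distinct nodes with $\ell\ge1$, where $\{y\}$, $B$ and $U$ are disjoint. Its graph $\mathcal D^-$ has the following edges:

- $b\leftrightarrow y$ for $b\in B$, and $u_i\leftrightarrow u_{i+1}$ for $i<\ell$;
- $v\to y$ for all $v\ne y$ (*type 1*), or for all $v\notin\{y,u_\ell\}$ (*type 2*).

The graph $\mathcal D^+$ has the additional edge $y\leftrightarrow u_1$.

The *depth* of a target is $d(I)=\min\{i:u_i\in I\}$, with $d(I)=\infty$ if $I$ misses $U$. The design $\mathcal I$ *masks* the probe if:

- **(M1)** any two targets that avoid $y$ and have the same intersection with $B$ have the same depth;
- **(M2)** for a probe of type 2, every target that avoids $y$ meets $U$.

In words, two experiments that cut the path $U$ at different places also differ on $B$. Since $B$ is confounded with $y$, it explains any resulting change at $y$.

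To illustrate, let $V=\{x,u,b,y\}$ and $\mathcal I=\{\emptyset,\{u,b\},\{u,b,x\}\}$. Take the type 1 probe with $B=\{b\}$ and $U=(u,x)$. A comparison with the observational distribution changes $b$, so it yields no invariance at $y$ in either graph. In the remaining comparison, both experiments remove $y\leftrightarrow u$. If the interventions are soft, that edge remains, and $P(y\mid x,u,b)$ is invariant across the two nonempty targets only in $\mathcal D^-$.

A *binary model* of a graph has binary observed variables and one binary latent root for each bidirected edge. Its parameters are its conditional probabilities, all in $(0,1)$.

**Theorem 4.2.** *Suppose that $\mathcal I$ masks a probe.*

1. *The graphs $\mathcal D^-$ and $\mathcal D^+$ are hard $\mathcal I$-equivalent.*
2. *Remove any Lebesgue-null set from the binary models of each graph. There remain a model of $\mathcal D^-$ and a model of $\mathcal D^+$ with the same distribution under $do(I=i)$, for every $I\in\mathcal I$ and every assignment $i$.*

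We obtain masked probes from small sets of variables that tell the targets apart. For $K\ne V$, a nonempty set $Z\subseteq V\setminus K$ *resolves $\mathcal I$ outside $K$* if any two targets that agree on $Z$ agree on $V\setminus K$.

**Lemma 4.3.** *Let $\mathcal I\succeq\mathcal J$ and $K\in\Delta(\mathcal J)$, and let $Z$ resolve $\mathcal I$ outside $K$.*

1. *Every $x\in K$ lies in a target of $\mathcal I$ that is contained in $K\cup Z$.*
2. *If $K=\emptyset$, some target of $\mathcal I$ is contained in $Z$.*

*Moreover, such a set $Z$ exists with $|Z|\le|\mathcal I|$.*

**Remark:** Every failure of domination proved below is witnessed by a masked probe. By Theorem 4.2(2), these failures persist if the learner uses all equality and inequality constraints of the hard distributions and assumes generic parameters. The soft experiments, in contrast, separate the two graphs for generic parameters (Appendix A.3).

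## 5 Characterization of Dominating Designs

Call a design *coarse* if every cell that lies in some target has at least two variables. This holds when interventions act on groups of variables. It also holds for almost every design with a fixed number of targets as $n$ grows.

**Theorem 5.1.** *Let $\mathcal I$ be coarse and let $\mathcal J$ be arbitrary. Then $\mathcal I\succeq\mathcal J$ if and only if $\emptyset\in\mathcal I$ and every $K\in\Delta(\mathcal J)$ is a union of targets of $\mathcal I$.*

Taking $\mathcal J=\mathcal I$ tells us when hard interventions are at least as informative as soft ones on every graph. Recall that the circuits of a *binary matroid* are the minimal nonempty members of a linear subspace of $(2^V,\Delta)$.

**Corollary 5.2.** *For a coarse design $\mathcal I$, the following are equivalent:*

1. *$\mathcal I\succeq\mathcal I$.*
2. *$\emptyset\in\mathcal I$, and every symmetric difference of two targets is a union of targets.*
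3. *$\emptyset\in\mathcal I$, the minimal nonempty targets are the circuits of a binary matroid, and every symmetric difference of two targets is a union of circuits.*

For example, (2) holds for every linear subspace, that is, for the principal fraction of a regular two-level factorial design. For $\{\emptyset,I,J\}$ with three distinct members, it holds exactly when $I$ and $J$ are disjoint.

As another example, divide the variables into $r\ge4$ groups of size at least two. Take $\emptyset$ and all unions of exactly $s$ groups as targets. Hard interventions dominate soft ones for $s=1,2$, and fail to do so for $3\le s<r$.

The criterion can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such criterion covers all designs.

**Theorem 5.3.** *Given the lists of targets, deciding whether $\mathcal I\succeq\mathcal J$ is coNP-hard. This holds both when $\mathcal J=\mathcal I$ and when $\mathcal J=\{\emptyset,\{x\}\}$.*

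## 6 Replacing Soft Experiments by Hard Experiments

An optimal hard design need not be coarse, so Theorem 5.1 does not determine the cost. However, the condition of Proposition 3.2 is necessary for every design once a few variables are discarded. Throughout this section, $\mathcal J$ has $k\ge2$ targets and $q=\binom k2$.

**Lemma 6.1.** *If $\mathcal I\succeq\mathcal J$, there is a set $Z$ with $|Z|\le(q+1)|\mathcal I|$ that has two properties. Some target of $\mathcal I$ is contained in $Z$. For each $K\in\Delta(\mathcal J)$, the set $K\setminus Z$ is a union of sets $I\setminus Z$ with $I\in\mathcal I$.*

Let $\beta(\mathcal J)$ be the least number of sets such that every $K\in\Delta(\mathcal J)$ is a union of some of them. This is the Boolean rank of the incidence matrix of $\Delta(\mathcal J)$.

**Theorem 6.2.** *If every cell of $\mathcal J$ has more than $q(q+1)$ variables, then $h(\mathcal J)=\beta(\mathcal J)+1$.*

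Over $\mathbb F_2$, the same matrix has rank at most $k-1$. Without latent variables, a basis over $\mathbb F_2$ is enough, so $k$ hard experiments suffice (Appendix B.2). With latent variables, unions take the place of sums, and the cost becomes quadratic. The next theorem does not require large cells.

**Theorem 6.3.** *Let $k\ge2$ and $n\ge100k^6$. Let $\mathcal J$ consist of $k$ independent uniformly random subsets of $V$. With probability at least $1-\exp(-n/(200k^4))$,*
$$h(\mathcal J)=\binom k2+1.$$
*In particular, for these $n$ the maximum cost of $k$ soft experiments is exactly $\binom k2+1$.*

## 7 Conclusion

We compared hard and soft designs by the pairs of latent-variable graphs that they separate. For coarse hard designs, domination is decided by a condition on unions of targets (Theorem 5.1), while the general problem is coNP-hard (Theorem 5.3). On sufficiently many variables, replacing $k$ controlled soft experiments typically takes $\binom k2+1$ hard experiments (Theorem 6.3). No better analysis of the hard data can reduce this number (Theorem 4.2).

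## Appendix A: Proofs

We first record a standard fact. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. A node $z\in A$ is *maximal* if it has no proper descendant in $A$. Its *district* $\mathrm{dis}_A(z)$ consists of $z$ and the nodes joined to it by bidirected paths inside $A$.

**Lemma A.1.** *Let $z$ be maximal in an ancestral set $A\subseteq V$. Then $F\perp z\mid A\setminus\{z\}$ in $\mathcal D+F_K$ if and only if $K\cap\mathrm{dis}_A(z)=\emptyset$.*

*Proof.* A node $x\in K\cap\mathrm{dis}_A(z)$ gives the open walk $F\to x\leftrightarrow\cdots\leftrightarrow z$, possibly with $x=z$.

Conversely, take an open walk that visits $F$ and $z$ once each. Every interior node is an ancestor of $z$ or of a collider, so it lies in $A\setminus\{z\}$. Hence all interior nodes are colliders. Since $z$ has no child in $A$, the walk has the form above. ∎

### A.1 Proof for Proposition 3.2

The constraints (H1) for $I=\emptyset$ are the constraints (S1). For the pair $(\emptyset,I)$, the node $F$ is isolated in domain $I$. So (H2) for this pair says exactly that $F\perp z\mid W$ in $\mathcal D+F_I$. For $z\in I$, this separation fails in every graph.

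An open walk that visits $F$ once uses one edge at $F$. Therefore, if $K=\bigcup_j I_j$, the separation $F\perp z\mid W$ holds in $\mathcal D+F_K$ if and only if it holds in every $\mathcal D+F_{I_j}$. The hard constraints thus determine (S2).

For the bound on the cost, take either $\mathcal I=\Delta(\mathcal J)$, or $\emptyset$ together with all singletons. ∎

### A.2 Proof for Theorem 4.2

Let $e$ denote the edge $y\leftrightarrow u_1$. Every edge at $y$ has an arrowhead at $y$. The only edges of $\mathcal D^+$ that miss $y$ are the edges $u_i\leftrightarrow u_{i+1}$.

**Part 1.** Since $\mathcal D^-$ is a subgraph of $\mathcal D^+$, it suffices to show that a constraint that fails in $\mathcal D^+$ also fails in $\mathcal D^-$. Let $\pi$ be an open walk that witnesses the failure under a target $I$ and visits each endpoint once. We may assume that $\pi$ uses $e$, so $y\notin I$.

*Rerouting.* Let $\alpha$ be an open walk in $\mathcal D^+_{\overline I}$ from $z$ to $y$ that visits $y$ only at its end. We define an open walk $\alpha^*$ from $z$ to $y$ in $\mathcal D^-_{\overline I}$. If $z=y$, it is the trivial walk. If $z\to y$ is an edge, it is this edge.

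Otherwise the probe has type 2 and $z=u_\ell$. Then $\alpha$ moves along bidirected edges in $U$ until its last step. It cannot end with $e$, because that would require $I$ to miss $U$, contrary to (M2). In this case put $\alpha^*=\alpha$.

*Constraints (H1).* From each endpoint of $\pi$, follow $\pi$ until it first reaches $y$. Reroute both segments and join them at $y$. If $y$ is interior to the new walk, it is a collider there. It was then also a collider on $\pi$, so it is conditioned on. The new walk is open in $\mathcal D^-_{\overline I}$.

*Constraints (H2).* Now $\pi$ runs from $z$ to $F$ in domain $I$ of a pair $I,J$. Either $z=y$ or $y\in W$. Let $\alpha$ be the segment up to the first visit to $y$, and let $\omega$ be the segment from the last visit to $y$.

The walk $\alpha^*$ avoids $I$, because $z\notin I$ and every later node is entered through an arrowhead. Also, $\alpha^*$ followed by any open walk from $y$ to $F$ is open.

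If $\omega$ avoids $e$, we are done. Otherwise $\omega$ starts with $e$, moves within $U$, and ends with $u_j\leftarrow F$. Then $u_1,\dots,u_j\notin I$ and $u_j\in J$, so $d(J)<d(I)$. There are three cases.

1. Suppose $y\in J$. Then $\alpha^*$ followed by $y\leftarrow F$ is open in domain $I$.
2. Suppose $y\notin J$ and $\alpha^*$ visits some $w\in J$. Since $z\notin J$, this occurrence is interior, and it is entered by a bidirected edge. Replace the part of $\alpha^*$ up to this occurrence by $F\to w$. This gives an open walk from $F$ to $y$ in domain $I$ that avoids $e$. Append its reverse to $\alpha^*$.
3. Suppose $\alpha^*$ avoids $J$, so in particular $y\notin J$. By (M1), there is $b\in B\cap(I\Delta J)$. Extend $\alpha^*$ by $y\leftrightarrow b\leftarrow F$ if $b\in W$, and by $y\leftarrow b\leftarrow F$ otherwise. The result is open in domain $I$ if $b\in J\setminus I$, and in domain $J$ if $b\in I\setminus J$.

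In each case the constraint fails in $\mathcal D^-$.

**Part 2.** Write the parameters as $(\theta^\pm,\eta^\pm)$, where $\eta^\pm$ is the table of probabilities that $y=1$ given its observed and latent parents. Let $\lambda_b$ be the latent variable of $b\leftrightarrow y$, and let $\mu$ be that of $e$.

Define $\phi(\theta^+)$ by averaging the table of $u_1$ over $\mu$ and discarding the law of $\mu$. The differential of $\phi$ is onto. Since $y$ has no children, two models with $\theta^-=\phi(\theta^+)$ give $V\setminus\{y\}$ the same law under every intervention. It remains to match the conditional law of $y$ for targets $I$ that avoid $y$.

Let $v$ assign values to $V\setminus\{y\}$, including the values imposed on $I$. Given $v$, the latent parents of $y$ are independent. The law of $\lambda_b$ is $p(\lambda_b)$ if $b\in I$, and $p(\lambda_b\mid v_b)$ otherwise. The law of $\mu$ depends only on $d(I)$ and the values of the $u_i$ with $i<d(I)$. These $u_i$ are parents of $y$, by (M2) in type 2. By (M1), each model therefore has an array $g$ such that
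$$P_I(y=1\mid v)=g(I\cap B,\,v_{\mathrm{pa}(y)}).$$
Here $\mathrm{pa}(y)$ denotes the observed parents, and the first index ranges over $\{I\cap B:I\in\mathcal I,\ y\notin I\}$. Define the smooth maps
$$\Phi^-(\theta^-,\eta^-)=(\theta^-,g),\qquad \Phi^+(\theta^+,\eta^+)=(\phi(\theta^+),g).$$
Two models with the same image have the same distributions under $\mathcal I$.

Choose $\theta_0^+$ so that each $b\in B$ depends on $\lambda_b$. Put $\theta_0^-=\phi(\theta_0^+)$ and $\eta_0^\pm\equiv\frac12$. Both points have the image $(\theta_0^-,\frac12)$.

At $\theta_0^\pm$, the map $\eta^\pm\mapsto g$ is linear, and we claim that it is onto. Fix $v_{\mathrm{pa}(y)}$, and use only tables that do not depend on $\mu$. Then $g(S,v_{\mathrm{pa}(y)})$ is the inner product of the corresponding part of the table with
$$\bigotimes_{b\in S}p(\lambda_b)\ \otimes\bigotimes_{b\in B\setminus S}p(\lambda_b\mid v_b).$$
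For each $b$, the probability vectors $p(\lambda_b)$ and $p(\lambda_b\mid v_b)$ are distinct, so they form a basis of $\mathbb R^2$. The tensors for different $S$ are therefore linearly independent, which proves the claim.

The differentials of $\Phi^\pm$ are block triangular, so both are onto at the chosen points. By the submersion theorem, each map is locally a coordinate projection onto a neighborhood of $(\theta_0^-,\frac12)$. By Fubini's theorem, almost every point near $(\theta_0^-,\frac12)$ has, under each map, a preimage outside the removed null set. Any such point gives the required models. ∎

### A.3 Proof for Lemma 4.3

Choose $y\in Z$ and put $B=Z\setminus\{y\}$. Two targets that avoid $y$ and agree on $B$ also agree on $V\setminus K$.

**Part 1.** Suppose that no target contained in $K\cup Z$ contains $x$. Let $U$ list $V\setminus(K\cup Z)$ in any order, followed by $x$, and take the type 1 probe.

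Consider two targets that agree on $V\setminus K$. If they meet $V\setminus(K\cup Z)$, they have the same finite depth. Otherwise both omit $x$ and have infinite depth. So the probe is masked, and its graphs are hard equivalent by Theorem 4.2.

The district of $y$ in $V$ is $Z$ in $\mathcal D^-$, and it contains $x$ in $\mathcal D^+$. By Lemma A.1, the constraint $F\perp y\mid V\setminus\{y\}$ for $K$ holds only in $\mathcal D^-$. This contradicts domination.

**Part 2.** Suppose that no target is contained in $Z$. Let $U$ list the nonempty set $V\setminus Z$, and take the type 2 probe. Both (M1) and (M2) hold.

Condition on $V\setminus\{y,u_\ell\}$. In $\mathcal D^+$, the bidirected path from $y$ to $u_\ell$ is open. In $\mathcal D^-$, these nodes are not adjacent. An open walk between them must then go from $y$ to a collider in $B$, from which it can only return to $y$. So they are separated. The two graphs differ in (S1), a contradiction.

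**Existence of $Z$.** We use the greedy argument for the theorem of Bondy (1972). Start with any one node outside $K$. While two targets agree on $Z$ but not on $V\setminus K$, add a node outside $K$ on which they differ. Each step increases the number of distinct sets $I\cap Z$, so there are at most $|\mathcal I|-1$ steps. ∎

**Remark:** The two soft constraints above fail for almost all binary models of $\mathcal D^+$ and modified mechanisms. Each is a polynomial condition on the parameters, so one violation suffices.

Use values $\pm1$ and uniform latent variables. Let each node of the path $y,u_1,\dots,u_\ell$ be a noisy copy of the product of its latent parents on that path. Then $E[y\mid V\setminus\{y\}]=c\prod_i u_i$, where $c\neq0$ is the product of the copying correlations. This expectation depends on $u_\ell$, and it changes when the noise level of $u_\ell$ alone is changed.

### A.4 Proof for Theorem 5.1

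**(If)** This is Proposition 3.2.

**(Only if)** Let $Z$ contain one node from each cell of $\mathcal I$. It resolves $\mathcal I$ outside $\emptyset$. By coarseness, it contains no nonempty target. Lemma 4.3(2) gives $\emptyset\in\mathcal I$.

Let $K\in\Delta(\mathcal J)$. Suppose that a cell contains both $x\in K$ and $y\notin K$. Take the type 1 probe with this $y$, with $B=\emptyset$ and with $U=(x)$. It is masked, since every target that avoids $y$ has infinite depth. By Lemma A.1, its graphs differ in (S2) for $K$, a contradiction. Hence $K$ is a union of cells.

Now let $Z$ contain one node from each cell outside $K$. It is nonempty and resolves $\mathcal I$ outside $K$. By coarseness, a target contained in $K\cup Z$ is contained in $K$. Lemma 4.3(1) shows that $K$ is a union of targets. ∎

### A.5 Proof for Corollary 5.2

If $I\Delta J=V$, then $V=I\cup J$ is a union of targets. So (1) and (2) are equivalent by Theorem 5.1. Clearly (3) implies (2).

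Assume (2), and let $\mathcal C$ be the family of minimal nonempty targets. A nonempty target $I$ contains some $C\in\mathcal C$, and $I\setminus C=I\Delta C$ is a union of smaller targets. By induction, every target is a union of members of $\mathcal C$. Hence so is every symmetric difference of two targets.

In particular, for distinct $C,C'\in\mathcal C$, the set $C\Delta C'$ contains a member of $\mathcal C$. This implies the circuit elimination axiom, so $\mathcal C$ is the circuit family of a matroid. A matroid is binary if and only if the symmetric difference of any two distinct circuits contains a circuit (Oxley, 2011, Theorem 9.1.2). This gives (3). ∎

### A.6 Proof for Theorem 5.3

Take a 3-CNF formula with at least one clause, and let $\varphi$ be the conjunction of two copies of it on disjoint variables. For each Boolean variable $p$, create a *block* $\{p,p',\bar p,\bar p'\}$ of four nodes. Add one further node $x$. For a clause $c$, let $I_c$ contain the nodes $l,l'$ for each literal $l$ of $c$. The design $\mathcal I$ consists of:

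- the empty set;
- all two-element subsets of each block, which we call *pairs*;
- the sets $I_c$ and $I_c\cup\{x\}$ for each clause $c$.

Every target meets every block in an even number of nodes. Hence every symmetric difference of targets is a union of pairs and possibly $\{x\}$. The set $\{x\}$ is itself such a difference. By the argument of Appendix A.1, $\mathcal I\succeq\mathcal I$ if and only if $\mathcal I\succeq\{\emptyset,\{x\}\}$. We show that this holds exactly when $\varphi$ is unsatisfiable.

**Satisfiable formulas.** Let $L$ be the set of unprimed literals that are true under a satisfying assignment, and put $Z=V\setminus(L\cup\{x\})$. The set $Z$ contains three nodes of each block. By parity, it resolves $\mathcal I$ outside $\{x\}$. Every target that contains $x$ meets $L$. So domination fails by Lemma 4.3(1).

**Unsatisfiable formulas.** Let $\mathcal D$ and $\mathcal D'$ be hard $\mathcal I$-equivalent. Write $\mathrm{dis}$ and $\mathrm{dis}'$ for their districts.

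*Step 1: the ancestor relations agree.* For any $a\ne b$, some target $I$ contains $a$ and omits $b$. If $a\ne x$, use a pair. If $a=x$, use a clause from the copy that does not involve $b$.

Suppose $a\to b$ in $\mathcal D$. By (H1), there is an open walk from $a$ to $b$ in $\mathcal D'_{\overline I}$ given $I\setminus\{a\}$. No node of $I$ has an arrowhead in this graph. So the walk starts with a tail and has no colliders, and it is therefore directed. Transitivity and symmetry prove the step.

The graphs thus have the same ancestral sets and maximal nodes. Lemma A.1 and (H2) for the targets $\emptyset,P$ give the following, for every pair $P$ and every $z$ maximal in an ancestral set $A$:
$$P\text{ meets }\mathrm{dis}_A(z)\iff P\text{ meets }\mathrm{dis}'_A(z).\tag{1}$$

*Step 2: for all such $A$ and $z$, we have $x\in\mathrm{dis}_A(z)$ if and only if $x\in\mathrm{dis}'_A(z)$.* Put $E=\mathrm{dis}_A(z)$ and $E'=\mathrm{dis}'_A(z)$. By symmetry, it suffices to rule out $x\in E\setminus E'$. By (1), the set $E\setminus E'$ has at most one node in each block.

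Follow a bidirected path of $\mathcal D$ inside $A$ from $x$ to $z$, and stop at its first node $b\in E'$. Let $S$ be the node set of this segment, and let $Q$ be the block of $b$. Then $S\setminus\{b\}\subseteq E\setminus E'$. Put $A_0=\mathrm{An}(S)\subseteq A$. Every maximal node of $A_0$ lies in $S$.

*Case 1: $b$ is maximal in $A_0$.* Consider the copy of the formula that does not involve $Q$. The set $S$ has at most one node in each of its blocks. Choose an assignment to this copy that makes $l$ true whenever $S$ contains $l$ or $l'$. Some clause $c$ of the copy is false, so $I_c\cap S=\emptyset$.

The walk $F\to x\leftrightarrow\cdots\leftrightarrow b$ shows that (H2) fails in $\mathcal D$ for the targets $I_c$ and $I_c\cup\{x\}$, the node $b$, and $W=A_0\setminus\{b\}$. It therefore fails in $\mathcal D'$. The witnessing walk lies in domain $I_c$, since $F$ is isolated in the other domain. It avoids $I_c$, whose nodes are conditioned on and cannot be colliders. So it is also open in $\mathcal D'+F_{\{x\}}$ given $W$. Lemma A.1 yields $x\in\mathrm{dis}'_{A_0}(b)\subseteq E'$, a contradiction.

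*Case 2: some $a\in S\setminus\{b\}$ is maximal in $A_0$.* Put $E_0=\mathrm{dis}_{A_0}(a)$ and $E_0'=\mathrm{dis}'_{A_0}(a)$. Then $b\in E_0\subseteq E$. Since $a\notin E'$, the sets $E_0'$ and $E'$ are disjoint. In particular, $b\notin E_0'$.

Applying (1) to the pairs that contain $b$ gives $Q\setminus\{b\}\subseteq E_0'$. Take a pair $P\subseteq Q\setminus\{b\}$. By (1), it meets $E_0$ and hence $E$. By (1) again, it meets $E'$. This contradicts $P\subseteq E_0'$.

*Step 3: the soft constraints agree.* The graphs $\mathcal D+F_{\{x\}}$ and $\mathcal D'+F_{\{x\}}$ have the same ancestor relation. Their MAGs have the same adjacencies within $V$, because $\emptyset\in\mathcal I$ and $F$ lies on no path between nodes of $V$. They have the same adjacencies at $F$, by Step 2 and Lemma A.1 with $A=\mathrm{An}(z)$. The MAGs are therefore equal, and $\mathcal I\succeq\{\emptyset,\{x\}\}$. ∎

### A.7 Proof for Lemma 6.1

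For each $K\in\Delta(\mathcal J)$, choose a set $Z_K$ of size at most $|\mathcal I|$ that resolves $\mathcal I$ outside $K$. Let $Z$ be the union of these sets, of which there are at most $q+1$.

By Lemma 4.3, some target is contained in $Z_\emptyset$. Each $x\in K\setminus Z$ lies in a target $I\subseteq K\cup Z_K$, and then $x\in I\setminus Z\subseteq K\setminus Z$. ∎

### A.8 Proof for Theorem 6.2

Proposition 3.2 gives $h(\mathcal J)\le\beta(\mathcal J)+1$. Suppose that $\mathcal I\succeq\mathcal J$ with $|\mathcal I|\le\beta(\mathcal J)$. Since $\beta(\mathcal J)\le q$, the set $Z$ of Lemma 6.1 has size at most $q(q+1)$. So it contains no cell of $\mathcal J$.

At most $|\mathcal I|-1$ of the sets $I\setminus Z$ are nonempty. Replace each by the union of the cells of $\mathcal J$ that it meets. Every $K\in\Delta(\mathcal J)$ is a union of cells, and each of these cells has a node outside $Z$. Hence $K$ is a union of the enlarged sets. This gives $\beta(\mathcal J)\le|\mathcal I|-1$, a contradiction. ∎

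### A.9 Proof for Theorem 6.3

The upper bound is Proposition 3.2. For the lower bound, we combine Lemma 6.1 with the rectangle-size method from communication complexity (Kushilevitz and Nisan, 1997).

Let $J_1,\dots,J_k$ be the random targets. For an edge $e=\{i,j\}$ of the complete graph on $\{1,\dots,k\}$, put $K_e=J_i\Delta J_j$. For a nonempty edge set $H$, put $N_H=\left|\bigcap_{e\in H}K_e\right|$.

**Sizes of intersections.** A variable lies in $\bigcap_{e\in H}K_e$ exactly when its $k$ membership bits properly two-color $H$. Let $p_H$ be the probability of this event. It is zero unless $H$ is bipartite. If $H$ is bipartite and a spanning forest has $r$ edges, then $p_H=2^{-r}$.

In the bipartite case, gluing the components of $H$ at single vertices gives a connected bipartite graph on $r+1$ vertices. Hence $|H|\le f(r):=\lfloor(r+1)^2/4\rfloor$. For all $r\ge1$,
$$f(r)\le2^{r-1},\qquad f(r)^2\le3\cdot2^r.$$
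Indeed, $f(1),\dots,f(5)$ are $1,2,4,6,9$, and from $r=5$ onward $(r+1)^2/4$ grows by a factor less than $\sqrt2$ at each step. Consequently, for every $H$,
$$|H|\,p_H\le\tfrac12,\qquad |H|^2p_H\le3.$$

Put $t=n/(8q)$. The quantity $|H|N_H$ is a sum of $n$ independent variables in $[0,q]$. Each has mean at most $\frac12$ and second moment at most $3$. Bernstein's inequality gives
$$\Pr\left(|H|N_H>\frac n2+t\right)\le\exp\left(-\frac{t^2}{6n+2qt/3}\right)\le\exp\left(-\frac{n}{400q^2}\right).$$
Hoeffding's inequality gives the same bound for $\Pr(|K_e|<n/2-t)$.

There are $2^q-1+q\le\exp(q)$ such events. Also $n\ge800q^3$ and $800q^2\le200k^4$. So, with probability at least $1-\exp(-n/(200k^4))$,
$$|K_e|\ge\frac n2-t\ \text{ for all }e,\qquad |H|N_H\le\frac n2+t\ \text{ for all }H.\tag{2}$$
Assume (2). Then $0<|K_e|<n$ for all $e$, so the targets are distinct and every $K_e$ belongs to $\Delta(\mathcal J)$.

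**Counting incidences.** Suppose that $\mathcal I\succeq\mathcal J$ and $|\mathcal I|\le q$. Take $Z$ from Lemma 6.1, so that $|Z|\le2q^2$. By (2), there are at least $q(n/2-t-2q^2)$ pairs $(v,e)$ with $v\in K_e\setminus Z$.

For each nonempty set $R=I\setminus Z$, put $H_R=\{e:R\subseteq K_e\}$. There are at most $q-1$ such sets, and by Lemma 6.1 the products $R\times H_R$ cover all these pairs. If $H_R$ is nonempty, then $|R|\le N_{H_R}$. So each product has at most $n/2+t$ elements, and
$$q\left(\frac n2-t-2q^2\right)\le(q-1)\left(\frac n2+t\right).$$
It follows that $n/2\le(2q-1)t+2q^3<n/4+2q^3$. Thus $n<8q^3$, a contradiction. ∎

## Appendix B: Further Discussion

### B.1 Replacing Hard Interventions by Soft Interventions

No number of soft experiments replaces a hard experiment on a target $I\notin\{\emptyset,V\}$ when $n\ge3$. This follows from the motivating example of Zhou et al. (2025). Choose $z\in I$, $y\notin I$ and a third node $x$. Take the graph with edges $x\to z\to y$ and $z\leftrightarrow y$, with and without the edge $x\to y$.

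The two graphs differ in (H1) for $I$. They have the same soft constraints under every design. Indeed, on an open walk, $x\to y$ can be replaced by $x\to z\leftrightarrow y$ if $z$ is conditioned on, and by $x\to z\to y$ otherwise. So if a coarse design contains such a target and fails the criterion of Corollary 5.2, its hard and soft equivalence relations are incomparable.

### B.2 Causal Sufficiency

Suppose that both graphs are DAGs. They have the same constraints (S1), and (S2) for $K$, exactly when their augmented DAGs have the same skeleton and unshielded colliders (Yang et al., 2018; Kocaoglu et al., 2019). Equivalently, they are Markov equivalent and agree on the direction of every edge with exactly one endpoint in $K$.

An edge with exactly one endpoint in $J_i\Delta J_j$ has the same property for $J_1\Delta J_i$ or for $J_1\Delta J_j$. Hence the $k$ hard targets $J_1\Delta J_i$, which include $\emptyset$, replace $\mathcal J$ on DAGs. The quadratic cost is therefore due to latent confounding.

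## Appendix C: Limitations and Future Work

**Limitations:** Domination is a guarantee over all graphs, so our results are compatible with the smaller average hard classes reported by Zhou et al. (2025). The quadratic cost also depends on the soft experiments being controlled. If every experiment used new mechanisms, the contrasts would involve $J\cup J'$, and the hard design $\mathcal J\cup\{\emptyset\}$ would suffice by the argument of Appendix A.1.

**Future Work:** We have not optimized the requirement $n\ge100k^6$, and we do not know whether the maximum cost has order $\min\{k^2,n\}$ for all $n$ and $k$. Our designs are fixed in advance. Whether adaptively chosen hard experiments can lower the cost remains open.
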